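# The Limits of Sensible Screening for Minimum Variance Portfolios in a One-Factor Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caner, Capponi, Sun and Tan (2026) call a stock screen *sensible* if it is nested with the optimal set of stocks. Under assumptions that exclude a factor of growing strength, they show that sensible screens with a vanishing fraction of errors preserve the Sharpe ratio of the global minimum variance (GMV) portfolio. We determine what survives in a Gaussian one-factor market of $p$ stocks. The market has exact factor pricing, normally distributed betas, equal idiosyncratic variances, and a factor eigenvalue that diverges at any rate up to order $p$. The optimal set is the one with the highest population GMV Sharpe ratio. First, this set is a narrow window of betas, with order $\sqrt p$ stocks when the factor is pervasive. Second, almost all of it can be omitted at no asymptotic cost, while a vanishing fraction of false inclusions can remove almost all of its Sharpe ratio. Finally, a screen based on $n\to\infty$ periods of returns can be sensible with a vanishing fraction of errors if and only if $n(1+\theta^2)/(p\log p)\to\infty$, where $\theta$ is the factor's Sharpe ratio.

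> *"The process of selecting a portfolio may be divided into two stages."*
>
> — Harry Markowitz, "Portfolio Selection," *Journal of Finance*, 1952.

## 1 Introduction

Many investors first shorten the list of candidate stocks and then optimize weights on that list. Caner et al. (2026) give the first task to artificial intelligence (AI) agents and support the design with a consistency theorem. Their screen selects $\hat p$ stocks, and either contains the $p^*$ optimal stocks or is contained in them. Its errors are *mild*, meaning that $|\hat p-p^*|/p^*=o_p(1)$. Under regularity conditions, the estimated squared GMV Sharpe ratio is then consistent for that of the optimal set.

This leaves two questions. The regularity conditions bound the largest covariance eigenvalue, although several of the estimators used in that paper are designed for factor models. Can the theorem be extended to a market with a factor? Also, sensible screening with mild errors is assumed. How much information does a screen need to achieve it?

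We answer both questions in a Gaussian one-factor market with exact pricing, normal betas and equal idiosyncratic variances. The factor eigenvalue is of order $\Lambda$, where $\Lambda\to\infty$ and $\Lambda\le p$. Throughout, Sharpe ratios are computed from the true moments of the selected stocks, so every loss is due to screening.

Our first result identifies the optimal set. It consists of order $p/\sqrt\Lambda$ stocks that are consecutive in the beta ranking. Its GMV portfolio earns asymptotically the whole Sharpe ratio of the factor, whereas the unscreened GMV portfolio earns a vanishing share.

Our second result prices screening errors. Any subset of the optimal set with many more than $p/\Lambda$ stocks is asymptotically as good as the whole. However, only $o(p/\Lambda)$ randomly chosen stocks can be added. This is smaller than the allowance $o(p^*)$ by a factor $\sqrt\Lambda$. Hence the consistency theorem fails however slowly $\Lambda$ diverges. With a pervasive factor, one false inclusion is enough.

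To give a numerical example, take 500 stocks, factor volatility 4.5%, idiosyncratic volatility 8%, and betas with mean 1 and standard deviation 0.35. The leading terms of our formulas give an optimal set of about 45 stocks with betas near 1.29. Omitting five of them costs about 0.5% of the squared Sharpe ratio. Adding five stocks with betas near 0.79 costs about 28%.

Our main result is a sharp information threshold. Sensible screening with mild errors is possible exactly when the effective sample size is of larger order than $p\log p$. Below the threshold, the probability of success tends to zero for every algorithm. For a bounded factor Sharpe ratio, a screen based on returns therefore cannot satisfy the hypothesis when $p>n$. We also find the best Sharpe ratio attainable by screens of a given intermediate size. It shows that a nearly optimal screen needs far less information than a sensible one with mild errors.

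Section 2 discusses earlier work and sets up the market. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Screening Framework

### 2.1 Screening and Minimum Variance Portfolios: Related Work

The closest result is Theorem A.1 of Caner et al. (2026). Let $\Gamma$ and $\mu$ be the precision matrix and mean vector of the optimal set. Their Assumption A.1 is that errors are mild. Assumptions A.2–A.4 and Condition A.1 require consistent estimates of $\Gamma$ and $\mu$, and bounded means. They also bound the absolute row sums of $\Gamma$ and of the extra blocks of its estimate. Assumption A.5 requires, for a constant $c>0$,

$$|1'\Gamma\mu|/p^*\ge c,\qquad \mathrm{Eigmin}(\Gamma)\ge c. \tag{2.1}$$

Uematsu and Tanaka (2026) screen for the support of a sparse mean–variance portfolio, and observe that strong factors can make that support dense. They aim at sure screening, which means omitting no relevant stock. For the GMV Sharpe ratio we find the opposite priority. Lassance et al. (2025) derive an optimal portfolio size from estimation risk. Our optimal size arises with known parameters.

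It is classical that minimum variance portfolios hedge a dominant factor with long and short positions (Green and Hollifield, 1992). It is also classical that they maximize the Sharpe ratio when expected returns are equal; see Noguer i Alonso (2026) for a recent account. Goldberg et al. (2022) study errors in estimated beta dispersion. Clarke et al. (2011) and Kercheval and Sowunmi (2026) describe the stocks held by the long-only minimum variance portfolio in a one-factor model. Those stocks lie below a beta threshold, while our optimal set is an interior window.

Logarithmic thresholds are familiar in support recovery (Gao and Stoev, 2020), where a signal gap separates the support from its complement. Here no gap is assumed, and the location of the target depends on all the betas. Our upper bound uses the clustering of near-maximizers of a Gaussian vector. Ota (2026) gives sharp bounds of this kind, and Belloni et al. (2024) give related anti-concentration inequalities.

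### 2.2 Our One-Factor Market

**Assumption 1.** Excess returns are $y_{t,j}=\beta_j y_{t,0}+e_{t,j}$ for $j=1,\dots,p$. The variables

$$y_{t,0}\sim N(\theta\sqrt\gamma,\gamma),\qquad e_{t,j}\sim N(0,1),\qquad \beta_j\sim N(b,s^2)$$

are all independent. The constants $b,s>0$ are fixed. The parameters $\theta>0$ and $0<\gamma\le1$ may depend on $p$, and $\Lambda:=\gamma p\to\infty$.

The normal cross-section of betas follows Vasicek (1973). We call the factor *pervasive* when $\gamma$ is fixed. Given the betas, returns have mean $\mu=\theta\sqrt\gamma\,\beta$ and covariance $\Sigma=I+\gamma\beta\beta'$.

For a nonempty set $S$ of stocks, let $\Gamma_S$ be the inverse of its covariance matrix. Its GMV Sharpe ratio is

$$SR(S)=\frac{1'\Gamma_S\mu_S}{(1'\Gamma_S1)^{1/2}}.$$

Caner et al. (2026) allow the optimal set to be defined by a strategy or by a metric. We use the metric in their theorem. Thus $S^*$ maximizes $SR(S)^2$, with ties broken by a fixed rule. Write

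$$p^*=|S^*|,\qquad R(S)=SR(S)^2/SR(S^*)^2.$$

**Definition: Sensible Screening** (Caner et al., 2026). A screened set $\hat S$, of size $\hat p$, is *sensible* if $\hat S\subseteq S^*$ or $S^*\subseteq\hat S$.

### 2.3 Information Available to the Screen

We measure information by the additive precision technology of Van Nieuwerburgh and Veldkamp (2010), which Caner et al. (2026) use to compare AI agents with humans.

**Assumption 2.** Given the betas, the screen observes independent signals $\eta_j\sim N(\beta_j,\tau_j^2)$, where the $\tau_j$ are non-random. It knows $b,s,\gamma,\theta$ and the $\tau_j$. It may be any function of the signals and of independent randomization.

The *effective sample size* is

$$N=\frac1{\gamma p}\sum_{j=1}^p\tau_j^{-2}.$$

The proof of Corollary 2 shows that $n$ periods of stock and factor returns amount to equal precisions with $N\approx n(1+\theta^2)$.

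### 2.4 Economic Mechanism Behind the Optimal Screen

Let $\bar\beta_S$ be the average beta in $S$, and define

$$V(S)=\sum_{j\in S}(\beta_j-\bar\beta_S)^2,\quad Q(S)=\sum_{j\in S}\beta_j^2,\quad t(S)=\frac1{1+\gamma V(S)},\quad u(S)=\frac1{1+\gamma Q(S)}.$$

The Sherman–Morrison formula gives $\Gamma_S=I-\gamma u\,\beta_S\beta_S'$. Hence $1'\Gamma_S\beta_S=u|S|\bar\beta_S$ and $1'\Gamma_S1=|S|u/t$. Since $Q-V=|S|\bar\beta_S^2$,

$$SR(S)^2=\theta^2\{t(S)-u(S)\}. \tag{2.2}$$

A large set makes $u$ small by diversifying idiosyncratic risk. A dispersed set makes $t$ small, because the optimizer uses differences in beta to hedge the factor and thereby gives up its premium. What matters is total dispersion, so a badly placed stock is not diluted by the many good stocks around it.

## 3 Sharpe Ratio Analysis of Screened Portfolios

### 3.1 The Optimal Set

Let $F$ and $f$ be the distribution and density of $N(b,s^2)$. Define

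$$c_0=\tfrac12\big(b+\sqrt{b^2+12s^2}\big),\qquad f_0=f(c_0),\qquad \omega=(2c_0f_0)^{-1/2}.$$

The point $c_0$ is the unique maximizer of $|z|^3f(z)$. Let $I^*=[z^*-w^*,z^*+w^*]$ be the smallest interval containing the betas of $S^*$.

**Theorem 1.** *Under Assumption 1, $S^*=\{j:\beta_j\in I^*\}$ with probability approaching one. Moreover, in probability,*

$$z^*\to c_0,\qquad \sqrt\Lambda\,w^*\to\omega,\qquad \frac{p^*}{p/\sqrt\Lambda}\to\sqrt{\frac{2f_0}{c_0}},\qquad \sqrt\Lambda\Big(1-\frac{SR(S^*)^2}{\theta^2}\Big)\to\frac{4\omega}{3c_0}.$$

Remark. The optimal betas are positive with probability approaching one, so $S^*$ also maximizes the signed Sharpe ratio. By (2.2), the full universe has $R=O_p(1/\Lambda)$. Screening is therefore very valuable to a GMV investor in this market.

### 3.2 Are Mild Errors Harmless?

**Theorem 2.** *Let Assumption 1 hold, and let $k\ge1$ be non-random with $k=o(p/\sqrt\Lambda)$.*

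*(i) Uniformly over nonempty $T\subseteq S^*$,*

$$R(T)=\frac{\gamma c_0^2|T|}{1+\gamma c_0^2|T|}+o_p(1).$$

*(ii) Uniformly over sets $D$ of at most $k$ stocks outside $S^*$,*

$$R(S^*\cup D)=\frac1{1+\gamma\sum_{j\in D}(\beta_j-\bar\beta_{S^*})^2}+o_p(1).$$

*(iii) Let $D$ be a uniformly random set of $k$ stocks outside $S^*$. Then $R(S^*\cup D)\to1$ in probability if and only if $\gamma k\to0$. If $\gamma k\to\infty$, then $R(S^*\cup D)\to0$ in probability.*

**Corollary 1.** *The constant in (2.1) cannot be replaced by any positive sequence $a_p\to0$. There are non-random markets with at most $p$ stocks, and sensible screens with mild errors, for which $R(\hat S)\to0$. In these markets (2.1) eventually holds with $c=a_p$. The other assumptions listed in Section 2.1 hold when the true moments serve as the estimates.*

Remarks. 1. The asymmetry in Theorem 2 bears on the consensus rule of Caner et al. (2026). Intersecting two screens removes every false inclusion that they do not share. Falling back on their union keeps all of them.

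2. The source of the fragility is not special to one factor. Let $\Sigma=BB'+\mathrm{diag}(\sigma_j^2)$ and $\mu=B\lambda$, where $B$ has rows $B_j'$. For a nonempty set $D$, put $V_D=\sum_{j\in D}\sigma_j^{-2}(B_j-\bar B)(B_j-\bar B)'$, with $\bar B$ the corresponding weighted mean. Then every $T\supseteq D$ satisfies

$$SR(T)^2\le\lambda'(I+V_D)^{-1}\lambda.$$

To see this, let the GMV weights $w$ on $T$ have variance $v$ and factor exposure $e$. The first-order condition is $\sigma_j^2w_j=v-B_j'e$. Thus $v=e'e+\sum_{j\in T}\sigma_j^{-2}(v-B_j'e)^2\ge e'(I+V_D)e$. Now apply the Cauchy–Schwarz inequality to the mean return $\lambda'e$.

### 3.3 Can a Screen Be Sensible in High Dimensions?

Let $\mathcal E_\delta$ be the event that $\hat S$ is sensible and $|\hat p-p^*|\le\delta p^*$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) For every constant $A>0$ there is $\delta>0$ such that $P(\mathcal E_\delta)\to0$, uniformly over all screens and all precisions with $N\le Ap\log p$.*

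*(ii) If the precisions are equal and $N/(p\log p)\to\infty$, there is a screen with $P(\hat S\subseteq S^*)\to1$ and $\hat p/p^*\to1$ in probability.*

**Corollary 2.** *Under Assumption 1, suppose that the screen knows $b,s,\gamma,\theta$ and observes $n\to\infty$ periods of stock and factor returns. A screen that has mild errors and is sensible with probability approaching one exists if and only if*

$$\frac{n(1+\theta^2)}{p\log p}\to\infty.$$

Remarks. 1. For bounded $\theta$, the threshold is $p\log p$ periods at every factor strength. If instead $\mu_j=\beta_j$, so that $\theta^2=1/\gamma$, it is $\Lambda\log p$ periods.

2. By Theorem 2(i), the screen in Theorem 3(ii) also has $R(\hat S)\to1$ in probability.

### 3.4 Is Sensible Screening Needed?

**Theorem 4.** *Let Assumptions 1 and 2 hold with equal precisions and $\gamma N\to\infty$. Let $k$ be non-random with $\gamma k\to\infty$ and $k=o(p)$. Every screen that selects $k$ stocks satisfies*

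$$R(\hat S)\le(1+o_p(1))\Big(1+\frac kN+\frac{\pi s^2\gamma k^3}{6p^2}\Big)^{-1}.$$

*Equality holds for the $k$ stocks whose posterior mean betas are closest to $b$.*

Remark. This screen has $R(\hat S)\to1$ whenever $1/\gamma\ll k\ll\min\{N,(p^2/\gamma)^{1/3}\}$. With a pervasive factor, any $N\to\infty$ suffices. Yet all but a vanishing fraction of its stocks lie outside $S^*$, since $b\ne c_0$.

## 4 Conclusion

In our one-factor market, sensible screening with mild errors is neither sufficient nor necessary for a nearly optimal GMV Sharpe ratio. It also requires an effective sample size of larger order than $p\log p$. Equation (2.2) and Theorem 1 supply a condition that is both necessary and sufficient: $\gamma V(\hat S)\to0$ and $\gamma Q(\hat S)\to\infty$ in probability.

These results concern population GMV Sharpe ratios. They do not assess the empirical performance reported by Caner et al. (2026), and they do not cover markets with pricing errors. The lower bound allows any allocation of precision fixed in advance. Whether sequential information acquisition can remove the logarithm remains open.

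## Appendix

## A Proofs

Write $\ell=\log p$, $h=\Lambda^{-1/2}$ and $m=ph$. Then

$$h\to0,\qquad m\ge\sqrt p,\qquad \gamma p=h^{-2},\qquad \gamma m=h^{-1}.$$

The constant $C$ may change from line to line, and "wpa1" means with probability approaching one. For an interval $I$, let $S(I)=\{j:\beta_j\in I\}$. For a function $g$, let $TV(g)$ be its total variation on $\mathbb R$, and put

$$\mathbb G(g)=\sum_jg(\beta_j)-p\int g\,dF.$$

If a group of stocks has common signal variance $\tau^2$, their betas are independent $N(x_j,\nu^2)$ given the signals, where $\nu^{-2}=s^{-2}+\tau^{-2}$. The posterior means $x_j$ are independent $N(b,s^2-\nu^2)$.

**Lemma A.1.** *Wpa1, $\max_j|\beta_j|\le C\sqrt\ell$ and, for all intervals $I$,*

$$\big||S(I)|-pF(I)\big|\le C\big(\sqrt{pF(I)\ell}+\ell\big). \tag{A.1}$$

*On this event, every $g$ that vanishes outside an interval of length $O(h)$ satisfies*

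$$|\mathbb G(g)|\le C\,TV(g)\sqrt{m\ell}. \tag{A.2}$$

*The analogue of (A.1) holds for an independent sample from any continuous distribution.*

**Proof of Lemma A.1.** The first claim is the Gaussian tail bound. For (A.1), apply Bernstein's inequality and a union bound to the $O(p^2)$ intervals whose endpoints are quantiles of order $i/p$. Every interval lies between two of these, possibly empty, whose masses differ by at most $2/p$. An interval of length $O(h)$ has $pF(I)=O(m)$, so integration by parts gives (A.2). **Q.E.D.**

**Proof of Theorem 1.** Work on the event of Lemma A.1. By (2.2), $S^*$ minimizes $L(S)=1-t(S)+u(S)$.

*Step 1.* We first evaluate windows. Let $I=[z-vh,z+vh]$, with $|z|$ and $v$ in fixed compact subsets of $(0,\infty)$. Apply (A.2) to $(x-z)^i1_I(x)$ for $i=0,1,2$. Uniformly in $z$ and $v$,

$$|S(I)|=(2f(z)v+o(1))m,\quad \gamma V=(\tfrac23f(z)v^3+o(1))h,\quad \gamma Q=(2f(z)z^2v+o(1))/h.$$

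Therefore

$$L(S(I))=(\Psi(z,v)+o(1))h,\qquad \Psi(z,v)=\tfrac23f(z)v^3+\frac1{2f(z)z^2v}. \tag{A.3}$$

For fixed $z$, the minimum of $\Psi$ is $\frac43(2|z|^3f(z))^{-1/2}$, attained only at $v=(2|z|f(z))^{-1/2}$. So the unique global minimizer is $(c_0,\omega)$, with value $4\omega/(3c_0)$. In particular, $L(S^*)\le Ch$.

*Step 2.* Let $c,V,Q,t,u$ denote $\bar\beta_{S^*}$ and the corresponding statistics of $S^*$. Since $1-t$ and $u$ are nonnegative, Step 1 gives $V\le Cmh^2$ and $Q\ge m/C$. From $Q=V+p^*c^2$ we get $p^*c^2\ge m/C$. It follows that $p^*\ge m/(C\ell)\gg\ell$ and $V/p^*\le Ch^2c^2$.

By Chebyshev's inequality, at least half of the optimal betas lie within $Ch|c|$ of $c$. Then (A.1) gives

$$\frac m{Cc^2}\le p^*\le Cm|c|\sup_{|x-c|\le|c|/2}f(x).$$

The function $|c|^3\sup_{|x-c|\le|c|/2}f(x)$ tends to zero as $|c|\to0$ or $|c|\to\infty$. Hence $|c|\asymp1$ and $p^*\asymp Q\asymp m$. Also $r:=u/t\asymp h$.

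*Step 3.* We show that $S^*$ is a window. Suppose $c>0$; the case $c<0$ is its mirror image. Let $T$ arise from $S^*$ by adding, deleting or exchanging one stock. Put

$$\Delta_V=\sum_{j\in T}(\beta_j-c)^2-V,\qquad \Delta_Q=Q(T)-Q.$$

Since $V(T)\le V+\Delta_V$, convexity gives $t(T)\ge t-\gamma t^2\Delta_V$. Also $u(T)=u-\gamma u^2\Delta_Q/(1+\gamma u\Delta_Q)$, and $|\gamma u\Delta_Q|\le C\ell/m$. Optimality of $S^*$ therefore implies

$$\Delta_V\ge r^2\Delta_Q\,(1+O(\ell/m)). \tag{A.4}$$

Deletions show that $|\beta_j-c|\le r|\beta_j|(1+C\ell/m)$ for $j\in S^*$. Additions show that $|\beta_j-c|\ge r|\beta_j|(1-C\ell/m)$ for $j\notin S^*$. By (A.1), within a fixed compact set every interval of length $C\ell/p$ contains a beta. Thus the endpoints of $I^*$ are

$$\beta_-=\frac c{1+r}+O(\ell/p),\qquad \beta_+=\frac c{1-r}+O(\ell/p). \tag{A.5}$$

In particular, $\beta_->0$ and $\beta_+-c\asymp w^*\asymp h$.

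The betas are almost surely distinct. Suppose that some $j\notin S^*$ has $\beta_j\in I^*$. If $\beta_j\le c$, exchange it for $\beta_-$. This gives $\Delta_V<0<\Delta_Q$, contradicting (A.4). If $\beta_j>c$, exchange it for $\beta_+$. Then $\Delta_V\le-(\beta_+-\beta_j)(\beta_+-c)$, while the right side of (A.4) is at least $-Ch^2(\beta_+-\beta_j)$. This is again a contradiction for large $p$. Hence $S^*=S(I^*)$.

*Step 4.* Now (A.3) applies to $I^*$, and optimality gives $\Psi(z^*,w^*/h)\le\Psi(c_0,\omega)+o(1)$. Compactness and uniqueness imply $(z^*,w^*/h)\to(c_0,\omega)$. Step 1 gives the other two limits, since $2\omega f_0=\sqrt{2f_0/c_0}$. **Q.E.D.**

**Proof of Theorem 2.** For $T\subseteq S^*$, Theorem 1 gives $\gamma V(T)\le\gamma V(S^*)=o_p(1)$ and $Q(T)=|T|c_0^2(1+o_p(1))$ uniformly. It also gives $SR(S^*)^2/\theta^2\to1$. Part (i) follows from (2.2).

For (ii), put $d_j=\beta_j-\bar\beta_{S^*}$. Then

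$$V(S^*\cup D)=V(S^*)+\sum_Dd_j^2-\frac{(\sum_Dd_j)^2}{p^*+|D|}.$$

The last fraction is at most $(k/p^*)\sum_Dd_j^2$, and $k/p^*=o_p(1)$. Also $u(S^*\cup D)\le u(S^*)=o_p(1)$. Now use (2.2).

For (iii), the conditional mean of $k^{-1}\sum_Dd_j^2$ given the betas is $O_p(1)$. For fixed $a>0$, the fraction of outside stocks with $|d_j|\le a$ is at most $Ca+o_p(1)$. By Markov's inequality, $k^{-1}\sum_Dd_j^2\ge a^2/2$ with probability at least $1-2Ca-o(1)$. So this average is bounded above and away from zero in probability, and (iii) follows from (ii). **Q.E.D.**

**Proof of Corollary 1.** Choose $\Lambda\to\infty$ with $\Lambda\le p$ and $a_p/h\to0$. Take $\theta=\gamma^{-1/2}$, so that $\mu=\beta$, and let $k=\lceil m\sqrt h\rceil$. Fix a sequence of realizations along which Theorems 1 and 2(ii) hold with non-random $o(1)$ errors, and at least $k$ betas lie in $[3c_0/2,2c_0]$. Let $D$ consist of $k$ such stocks, and set $\hat S=S^*\cup D$. Delete from the market all stocks with betas outside $[c_0/2,2c_0]$. The set $S^*$ remains optimal.

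The screen is sensible and $k/p^*\to0$. Since $\gamma k\ge h^{-1/2}\to\infty$, we have $R(\hat S)\to0$. The two quantities in (2.1) equal $\bar\beta_{S^*}u(S^*)$ and $u(S^*)$, and both are of order $h\gg a_p$.

The means are bounded. Any two betas have ratio at most 4, so every $\Gamma_T$ has absolute row sums at most $1+4\gamma u(T)Q(T)\le5$. Finally, the $S^*$ block of $\Gamma_{\hat S}$ is consistent for $\Gamma_{S^*}$. Their difference has absolute row sums at most $4\{1-u(\hat S)/u(S^*)\}=O(k/p^*)$. **Q.E.D.**

**Proof of Theorem 3(i).**

*Step 1.* Let $U$ contain the $\lceil p/2\rceil$ stocks with the least precise signals. Each has precision at most $2\gamma N\le2A\ell/h^2$. Reveal all betas outside $U$, and raise each precision in $U$ to $2A\ell/h^2$. The original signals can be simulated from this information by adding noise, so it suffices to treat the new experiment. In it, $\nu\sim h/\sqrt{2A\ell}$.

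Set

$$\delta=\min\Big\{\frac15,\frac1{10\omega\sqrt A}\Big\},\qquad \bar p=\omega f_0m,\qquad J_z(a)=[z-a\omega h,\,z+a\omega h].$$

Let $\mathcal Z$ be the multiples of $1/p$ in a neighborhood of $c_0$ that shrinks sufficiently slowly. By Theorem 1 and Lemma A.1, the following hold wpa1, regardless of the screen:

- Some $z\in\mathcal Z$ satisfies $J_z(1-\delta)\subseteq I^*\subseteq J_z(1+\delta)$.
- We have $p^*=(2+o(1))\bar p$ and $|S^*\cap U|=(1+o(1))\bar p$.
- For every $z\in\mathcal Z$, the number of $j\in U$ with $x_j\in J_z(1\pm4\delta)$ is $(1\pm4\delta+o(1))\bar p$.

*Step 2.* Let $T=\hat S\cap U$. On these events, $\mathcal E_\delta$ implies $\big||T|-\bar p\big|\le(2\delta+o(1))\bar p$. Hence each of the sets

$$D_z^-=\{j\in T:x_j\notin J_z(1-4\delta)\},\qquad D_z^+=\{j\in U\setminus T:x_j\in J_z(1+4\delta)\}$$

has at least $\delta\bar p$ elements. Take $z$ as in the first item above. If $\hat S\subseteq S^*$, all betas in $D_z^-$ must lie in $J_z(1+\delta)$. If $S^*\subseteq\hat S$, all betas in $D_z^+$ must lie outside $J_z(1-\delta)$.

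*Step 3.* Fix $z\in\mathcal Z$, and condition on the screen's information and randomization. The sets $D_z^\pm$ are then fixed, and their betas are independent $N(x_j,\nu^2)$.

For each stock in either set, the forbidden region contains an interval of length $\nu$ lying within distance $5\delta\omega h+\nu$ of $x_j$. The stock therefore violates its requirement with probability at least

$$\frac1{\sqrt{2\pi}}\exp\Big\{-\frac12\Big(\frac{5\delta\omega h}\nu+1\Big)^2\Big\}=p^{-25A\omega^2\delta^2+o(1)}\ge p^{-1/4+o(1)}.$$

Independence and a union bound over $z$ give

$$P(\mathcal E_\delta)\le o(1)+2|\mathcal Z|\exp\{-\delta\bar p\,p^{-1/4+o(1)}\}.$$

This tends to zero, because $|\mathcal Z|\le p$ and $\bar p\ge\omega f_0\sqrt p$. **Q.E.D.**

For the upper bound we must locate $z^*$ to within $o_p(h)$, which is much finer than the convergence $z^*\to c_0$. The next lemma shows that the random part of the objective is essentially a kernel density estimate.

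Choose $\alpha_p\to0$ so that $|z^*-c_0|\le\alpha_p$ and $|w^*/h-\omega|\le\alpha_p$ wpa1. Let $\mathcal I$ be the class of intervals $I=[z-w,z+w]$ satisfying these two bounds.

**Lemma A.2.** *There are a non-random class $\mathcal B\subseteq\mathcal I$ and non-random numbers $M_I$ and $\kappa_I=1+o(1)$ with the following property. Wpa1, $I^*\in\mathcal B$ and, uniformly over $I\in\mathcal B$,*

$$\frac{p\,SR(S(I))^2}{\theta^2}=M_I+\mathbb G(g_I)+O(\ell),\qquad g_I(x)=\kappa_I\frac{(w^2-(x-z)^2)_+}{h^2}.$$

**Proof of Lemma A.2.** For $I\in\mathcal I$, let $c_I$ be the mean of $F$ conditional on $I$, and put

$$V_I=p\int_I(x-c_I)^2dF,\quad Q_I=p\int_Ix^2dF,\quad t_I=\frac1{1+\gamma V_I},\quad u_I=\frac1{1+\gamma Q_I}.$$

Uniformly, $t_I\to1$ and $u_I\asymp h$. Set $M_I=p(t_I-u_I)$ and $\kappa_I=t_I^2-u_I^2$.

Let $c,V,Q,t,u$ refer to $S(I)$, and let $\lambda=\sqrt{\ell/m}$. By (A.2), $c-c_I=O(h\lambda)$ and

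$$Q-Q_I=\mathbb G(x^21_I)=O(m\lambda),\qquad V-V_I=\mathbb G((x-c_I)^21_I)+O(h^2\ell)=O(mh^2\lambda).$$

Thus $t/t_I$ and $u/u_I$ are $1+O(\lambda)$. Expand $t$ and $u$ to first order. After multiplication by $p$, the two remainders are of orders $p\gamma^2h^4m\ell\le\ell$ and $p\gamma^2h^3m\ell=\ell$. Therefore

$$p(t-u)=M_I+\mathbb G(q_I1_I)+O(\ell),\qquad q_I(x)=\frac{u_I^2x^2-t_I^2(x-c_I)^2}{h^2}. \tag{A.6}$$

For $I=I^*$, (A.5) gives $h^{-2}\{u^2x^2-t^2(x-c)^2\}=O(\ell/m)$ at both endpoints. Replacing $t,u,c$ by $t_I,u_I,c_I$ shows that $|q_I|\le C\lambda$ there. Let $\mathcal B$ consist of all $I\in\mathcal I$ with this endpoint property.

For $I\in\mathcal B$, the difference $q_I-g_I$ is affine on $I$ and is $O(\lambda)$ at its endpoints. So $TV(q_I1_I-g_I)=O(\lambda)$. By (A.2), replacing $q_I1_I$ by $g_I$ in (A.6) costs $O(\ell)$. **Q.E.D.**

The next lemma is a simple variant of known bounds for near-maximizers (see Ota, 2026). We include its proof for completeness.

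**Lemma A.3.** *Let $(Y_a)_{a\in\mathcal A}$ be a finite Gaussian vector with arbitrary mean and covariance $\Omega$. Suppose that $\Omega_{aa}\le v^2$ and $\mathrm{Var}(Y_a-Y_i)>0$ for $a\ne i$. Let $\lambda>0$. With probability at least $\exp\{-\lambda v\sqrt{2\log|\mathcal A|}-\lambda^2v^2/2\}$, some $a$ satisfies*

$$Y_a-Y_i\ge\lambda(\Omega_{aa}-\Omega_{ai})\quad\text{for all }i.$$

**Proof of Lemma A.3.** Let $E_a$ be the event that these inequalities hold strictly for $i\ne a$. These events are disjoint, since $E_a\cap E_i$ would imply $0>\lambda\mathrm{Var}(Y_a-Y_i)$. The event $E_a$ says that $Y-\lambda\Omega_{\cdot a}$ has its unique maximum at $a$. Put $Z=Y-EY$ and $\hat a=\arg\max Y$. The Gaussian change of measure formula gives

$$\sum_aP(E_a)=E\exp\{-\lambda Z_{\hat a}-\lambda^2\Omega_{\hat a\hat a}/2\}.$$

Apply Jensen's inequality and $E\max_aZ_a\le v\sqrt{2\log|\mathcal A|}$. **Q.E.D.**

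We also use two classical results.

- Komlós, Major and Tusnády (1975): the sample can be coupled with a Brownian bridge $B$ so that $\sup_x|\mathbb G(1_{(-\infty,x]})-\sqrt p\,B(F(x))|=O_p(\ell)$.
- Slepian (1962): a Gaussian vector with nonpositive off-diagonal covariances satisfies $P(\max_aY_a\le y)\le\prod_aP(Y_a\le y)$.

For continuous $g$ of bounded variation, let $W(g)=-h^{-1/2}\int B(F(x))\,dg(x)$. This is a centered Gaussian process with covariance $h^{-1}\mathrm{Cov}_F(g_1,g_2)$. Integration by parts gives, uniformly in $g$,

$$|m^{-1/2}\mathbb G(g)-W(g)|\le TV(g)\,O_p(\ell/\sqrt m). \tag{A.7}$$

**Proof of Theorem 3(ii).**

*Step 1.* We construct the screen. Put $\epsilon=\nu/h$. Then $\epsilon\le\sqrt{p/N}=o(\ell^{-1/2})$. Draw $\tilde\beta$ from the posterior distribution of $\beta$. As always for a posterior draw, the pair $(\beta,\tilde\beta)$ is exchangeable. Moreover,

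$$\tilde\beta_j=b+\rho(\beta_j-b)+\sigma\zeta_j,\qquad \rho=1-\nu^2/s^2,\qquad \sigma^2\le2\nu^2,$$

with independent standard normal $\zeta_j$ that are independent of $\beta$. Since $\tilde\beta_j-\beta_j\sim N(0,2\nu^2)$, we have $\max_j|\tilde\beta_j-\beta_j|=O_p(\nu\sqrt\ell)=o_p(h)$.

Let $\tilde z$ be the center of the optimal interval computed from $\tilde\beta$. We will prove

$$\tilde z-z^*=o_p(h). \tag{A.8}$$

Given (A.8), take

$$\hat S=\{j:|\tilde\beta_j-\tilde z|\le(1-\delta_p)\omega h\},$$

with $\delta_p\to0$ sufficiently slowly. Theorem 1 and Lemma A.1 then give $\hat S\subseteq S^*$ wpa1 and $\hat p/p^*\to1$.

*Step 2.* We reduce the problem to a finite Gaussian vector. Group the intervals in $\mathcal B$ according to the grid cube of side $\ell^{-2}$ that contains $(z/h,w/h,\kappa_I)$. Let $\mathcal A$ be the set of groups. Then $|\mathcal A|\le C\ell^6/h\le p$.

Choose a representative in each group $a$, with function $g_a$ and center $z_a$. Integrating the difference of derivatives gives $TV(g_I-g_a)\le C\ell^{-2}$ for $I\in a$. Define

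$$Y_a=m^{-1/2}\sup_{I\in a}M_I+W(g_a).$$

By Lemma A.2, (A.2) and (A.7), uniformly in $a$,

$$Y_a=\sup_{I\in a}\frac{p\,SR(S(I))^2}{\theta^2\sqrt m}+O_p(\ell^{-3/2}).$$

Hence the group $a^*$ containing $I^*$ satisfies

$$Y_{a^*}\ge\max_aY_a-O_p(\ell^{-3/2}),\qquad |z_{a^*}-z^*|\le h\ell^{-2}. \tag{A.9}$$

*Step 3.* We show that near-maximizers have nearby centers. Let $K(x)=(\omega^2-x^2)_+$. Since $\int g_a\,dF=O(h)$, the covariance of $Y$ satisfies, uniformly,

$$\Omega_{ai}=f_0\int K(x)K\Big(x+\frac{z_a-z_i}h\Big)dx+o(1).$$

Thus $\Omega_{aa}\asymp1$. For each fixed $\delta>0$, the difference $\Omega_{aa}-\Omega_{ai}$ is bounded away from zero when $|z_a-z_i|\ge\delta h$.

Given $e_p=o(\ell^{-1/2})$, apply Lemma A.3 with $e_p\ll\lambda\ll\ell^{-1/2}$. Wpa1 there is an $a$ such that every $i$ with $Y_i\ge\max Y-e_p$ has $\Omega_{aa}-\Omega_{ai}\le e_p/\lambda\to0$. Writing $\hat a=\arg\max Y$, we conclude that for any random index $i$,

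$$Y_{\hat a}-Y_i=o_p(\ell^{-1/2})\quad\Longrightarrow\quad z_i-z_{\hat a}=o_p(h). \tag{A.10}$$

*Step 4.* We compare the two samples at $\hat a$. Given $(\beta,\tilde\beta)$, draw the coupled bridges $B$ and $\tilde B$ independently, each from the same conditional law given its own sample. Then $(\beta,B)$ and $(\tilde\beta,\tilde B)$ are exchangeable, and $\tilde\beta$ is independent of $B$ given $\beta$. Define $\tilde Y$ from $\tilde B$. We claim that

$$\tilde Y_{\hat a}-Y_{\hat a}=o_p(\ell^{-1/2}). \tag{A.11}$$

Let $\mathcal Pg(x)=E[g(\tilde\beta_1)\mid\beta_1=x]$ and $r_a=\mathcal Pg_a-g_a$. Then $\int r_a\,dF=0$ and $TV(r_a)\le2TV(g_a)\le C$. By (A.7),

$$\tilde Y_{\hat a}-Y_{\hat a}=\frac1{\sqrt m}\sum_j\{g_{\hat a}(\tilde\beta_j)-\mathcal Pg_{\hat a}(\beta_j)\}+W(r_{\hat a})+O_p(\ell/\sqrt m). \tag{A.12}$$

Condition on $(\beta,B)$ and work on the event of Lemma A.1. The index $\hat a$ is then fixed, and the summands are independent and centered. There are $O(m)$ betas within $2\omega h$ of $z_{\hat a}$. Each contributes variance at most $C\epsilon^2$, because $g_{\hat a}$ is $C/h$-Lipschitz.

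Any other beta must move by at least $\omega h/2$ to reach the support of $g_{\hat a}$. Its mean displacement is $O(\nu^2\sqrt\ell)=o(h)$, so this has probability at most $2e^{-1/(C\epsilon^2)}\le p^{-2}$. The first term in (A.12) is therefore $O_p(\epsilon+p^{-1/2})=o_p(\ell^{-1/2})$.

*Step 5.* To handle $W(r_{\hat a})$, we first show that

$$\mathrm{Var}\,W(r_a)\le C\epsilon^3,\qquad |\mathrm{Cov}(W(r_a),W(g_a))|\le C\epsilon^2. \tag{A.13}$$

The derivative of $g_a$ has total variation at most $C/h$. So the Fourier transform of $g_a$ is bounded by $C/(h\xi^2)$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, Plancherel's identity gives

$$\int(g_a*\phi_\sigma-g_a)^2dx\le\frac C{h^2}\int\frac{(1-e^{-\sigma^2\xi^2/2})^2}{\xi^4}\,d\xi\le\frac{C\sigma^3}{h^2}\le Ch\epsilon^3.$$

Also $|\mathcal Pg_a(x)-g_a*\phi_\sigma(x)|\le C(1-\rho)|x-b|/h\le Ch\epsilon^2|x-b|$. Since $f$ is bounded, these estimates prove the variance bound. For the covariance, exchangeability gives

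$$\Big|\int g_ar_a\,dF\Big|=\tfrac12E\{g_a(\tilde\beta_1)-g_a(\beta_1)\}^2\le\frac C{h^2}E\big[(\tilde\beta_1-\beta_1)^21\{g_a(\beta_1)\ne0\}\big]\le Ch\epsilon^2.$$

By (A.13), Gaussian regression yields $W(r_a)=\chi_aW(g_a)+U_a$. Here $|\chi_a|\le C\epsilon^2$, and $U_a$ is independent of $Y_a$ with variance at most $C\epsilon^3$. The first part is negligible, since

$$\max_a|\chi_aW(g_a)|=O_p(\epsilon^2\sqrt\ell)=o_p(\ell^{-1/2}).$$

*Step 6.* We bound $U_{\hat a}$. A union bound over all of $\mathcal A$ would be too weak, so we count only the indices at which $Y$ is large. Choose $y$ with $P(\max Y\le y)=1/\ell$.

Partition $\mathcal A$ by fixing the last two cube indices and the first one modulo $\lceil3\omega\ell^2\rceil+1$. This gives at most $C\ell^6$ classes. Within a class the nonnegative functions $g_a$ have disjoint supports, so the off-diagonal covariances are nonpositive. For each class, Slepian's inequality gives

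$$\frac1\ell\le\prod_aP(Y_a\le y)\le\exp\Big\{-\sum_aP(Y_a>y)\Big\}.$$

Summing over classes, $\sum_{a\in\mathcal A}P(Y_a>y)\le C\ell^6\log\ell$. Since $U_a$ is independent of $Y_a$,

$$P(|U_{\hat a}|>\epsilon)\le\frac1\ell+\sum_aP(Y_a>y)P(|U_a|>\epsilon)\le\frac1\ell+C\ell^6(\log\ell)\,e^{-1/(C\epsilon)}.$$

This tends to zero because $1/\epsilon\gg\sqrt\ell$. Hence $W(r_{\hat a})=o_p(\ell^{-1/2})$, which completes the proof of (A.11).

*Step 7.* Let $\tilde a=\arg\max\tilde Y$. By exchangeability, (A.11) also gives $Y_{\tilde a}-\tilde Y_{\tilde a}=o_p(\ell^{-1/2})$. Since $\tilde Y_{\hat a}\le\tilde Y_{\tilde a}$,

$$0\le Y_{\hat a}-Y_{\tilde a}\le(Y_{\hat a}-\tilde Y_{\hat a})+(\tilde Y_{\tilde a}-Y_{\tilde a})=o_p(\ell^{-1/2}).$$

By (A.10), $z_{\tilde a}-z_{\hat a}=o_p(h)$. By (A.9) and (A.10), $z^*-z_{\hat a}=o_p(h)$, and by symmetry $\tilde z-z_{\tilde a}=o_p(h)$. Together these give (A.8). **Q.E.D.**

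**Proof of Corollary 2.** The factor path is independent of $\beta$. Given that path, the slopes $\sum_ty_{t,0}y_{t,j}/\sum_ty_{t,0}^2$ are sufficient for $\beta$. They are independent normal signals with common precision $\sum_ty_{t,0}^2$. The variable $y_{t,0}^2/\gamma$ has mean $1+\theta^2$ and variance $2+4\theta^2$. Hence $N=n(1+\theta^2)(1+o_p(1))$.

If the ratio in the corollary is bounded along a subsequence, apply Theorem 3(i) conditionally on the factor path. If it diverges, add noise to reduce $N$ to $n(1+\theta^2)/2$, which is possible wpa1, and apply Theorem 3(ii). **Q.E.D.**

**Proof of Theorem 4.** Here $\nu\to0$, $\gamma\nu^2\sim1/N$ and $k\to\infty$. Let $\bar x$ be the average posterior mean in $\hat S$, and let $V_x=\sum_{j\in\hat S}(x_j-\bar x)^2$.

*Step 1.* Given the screen's information and randomization, $V(\hat S)$ has mean $V_x+(k-1)\nu^2$ and variance $4\nu^2V_x+2(k-1)\nu^4$. The variance is at most $4/(k-1)$ times the squared mean. Therefore

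$$\gamma V(\hat S)=(1+o_p(1))(\gamma V_x+k/N). \tag{A.14}$$

*Step 2.* Put $v_0=k/(2pf(b))$, and suppose first that $k\ge\ell^2$. By Lemma A.1, wpa1 every interval of half-width $v\le v_0$ contains at most $kv/v_0+o(k)$ posterior means. Thus

$$V_x=\int_0^\infty2v\,\big|\{j\in\hat S:|x_j-\bar x|>v\}\big|\,dv\ge(1-o(1))\frac{kv_0^2}3=(1-o(1))\frac{\pi s^2k^3}{6p^2}.$$

If $k<\ell^2$, then $\gamma k^3/p^2\to0$, and $V_x\ge0$ suffices. By (2.2) and Theorem 1, $R(\hat S)\le(1+o_p(1))t(\hat S)$. Together with (A.14), this proves the upper bound.

*Step 3.* Now take the $k$ posterior means closest to $b$. If $k\ge\ell^2$, then wpa1 the interval $[b-v,b+v]$ contains $kv/v_0+o(k)$ posterior means, uniformly in $v\le2v_0$, because $v_0\to0$. The same integral gives $V_x\le\sum_{\hat S}(x_j-b)^2=(1+o(1))kv_0^2/3$. If $k<\ell^2$, then $V_x\le C\ell^6/p^2\to0$ wpa1.

Finally, $V(\hat S)=o_p(k)$ and $Q(\hat S)\ge k(b^2+o_p(1))$. Since $\gamma k\to\infty$, it follows that $u(\hat S)/t(\hat S)=o_p(1)$. Equations (2.2) and (A.14) now give equality. **Q.E.D.**
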